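# SMOOTH CHANGES OF VARIABLES CANNOT SIMPLIFY A CHAIN GRAPH MODEL: A COORDINATE-FREE CHARACTERIZATION OF ESSENTIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Essential graphs are defined for a fixed set of variables. This paper examines what happens when the variables may be replaced by functions of them. Let $n$ real variables follow a chain graph model, for example a Bayesian network. Let $k$ new variables be computed from them by a map which preserves absolute continuity and is continuously differentiable of rank $k$ near at least one point. Suppose that the new variables are Markov with respect to a chain graph $H$ throughout a *rich* subfamily of the model, such as an infinite random sequence of its Gaussian members. The main result is that some $k$ of the original variables are then Markov with respect to $H$ throughout the model. Consequently, a rich family determines the essential graph of a Bayesian network, up to relabelling, even if it is observed through an unknown diffeomorphism. The remaining ambiguity of the variables is described exactly. For linear maps, $kn+1$ generic Gaussian distributions can replace the rich family. For nonlinear diffeomorphisms, no finite number of generic Gaussian distributions can do so in general.

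*Keywords:* Chain graph; essential graph; legal merging; change of variables; matroid; causal representation learning.

## 1. Introduction

Two Bayesian networks are equivalent if they define the same statistical model, and the essential graph [1] is the standard representative of that model. Studený [16] and Roverato [14] characterized it by enlarging the class of competing descriptions. It is the largest of the equivalent chain graphs without flags, and it is reached from any of them by *legal merging* of components.

All these descriptions use the same variables. The class can be enlarged once more by letting a description choose its own variables, and one may ask whether the essential graph is still distinguished. The question has a practical side. In causal representation learning, only an unknown function of the relevant variables is observed, under several distributions, and the variables must be learned together with the graph. A single distribution says nothing, because any smooth positive density can be transformed into a product density [8]. Zhang, Xie, Ng and Zheng [18] showed that sufficiently varied distributions determine the moral graph. The results known to me which go further use interventions [9] or restrict the form of the model [11].

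The main result here, Theorem 1, says that constructing new variables has no advantage over selecting old ones. If smooth functions of full rank obey a chain graph throughout a rich family of distributions, then equally many of the original variables obey it. The map need not be invertible, and the graph need not be minimal. The theorem depends on the form of chain graph models: for general lists of independence statements it is false even for linear maps (Example 1).

The proof has two parts. In Section 3, new variables are matched to old ones by a procedure guided by an ordering of the nodes. In Section 4, independence statements are transferred along this matching. Section 5 derives the characterization of essential graphs and finds all diffeomorphisms which preserve a Bayesian network model. Rich families are infinite, and Section 6 shows that this is unavoidable for nonlinear maps, though not for linear ones. That section ends with a comparison with earlier work.

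## 2. Basic concepts

### 2.1. *Graphical concepts*

Graphs have a finite set $N$ of $n$ nodes. Two distinct nodes are joined by at most one edge, which is a *line* $v - w$ or an *arrow* $v\to w$. A *chain graph* is a graph with a *chain*, that is, an ordered partition of the nodes into blocks such that lines stay within blocks and arrows lead to later blocks. A *Bayesian network* is a chain graph without lines. The *components* of a chain graph are the maximal sets connected by lines, and $pa(C)$ is the set of nodes which send an arrow into the component $C$. A *flag* is an induced subgraph $u\to v - w$, and an *immorality* is an induced subgraph $u\to v\leftarrow w$.

A *route* is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. The arrows on a route cut it into *sections*, each of which is a single node or a run of lines. A *collider section* is one which is delimited on both sides by arrows pointing into it. A route is *active* with respect to $C\subseteq N$ if its collider sections meet $C$ and its other sections do not.

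For disjoint sets $S,T,C$, the *separation* $S\perp T\mid C\ [G]$ means that no route from $S$ to $T$ is active with respect to $C$. This criterion is equivalent to the usual moralization criterion for chain graphs [15], and for Bayesian networks it is d-separation. Chain graphs with the same separations are *equivalent*.

### 2.2. *Chain graph models*

A distribution on $\mathbb R^N$ is *Markov* with respect to $G$ if every separation in $G$ is a valid conditional independence statement. Let $\mathcal M(G)$ be the set of Markov distributions which have a Lebesgue density. Let $\mathcal N(G)$ be the set of its Gaussian members, and $\mathcal S(G)$ the set of their covariance matrices. Write $[k]=\{1,\dots,k\}$. The following known facts will be used.

**(F1)** Fix a chain $B_1,\dots,B_r$. For non-adjacent nodes $v,w$, let $D$ be the shortest union $B_1\cup\dots\cup B_i$ containing both. A regular Gaussian distribution is Markov iff it satisfies all the statements $v\perp w\mid D\setminus\{v,w\}$ (see [5] and Section 3.2.3 of [10]). Such a statement means $((\Sigma_D)^{-1})_{vw}=0$, where $\Sigma_D$ is the covariance matrix of the variables in $D$.

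**(F2)** Some member of $\mathcal N(G)$ is *faithful*, that is, its conditional independence statements are exactly the separations in $G$ [13].

**(F3)** The members of $\mathcal N(G)$ are the products, over components $C$, of conditional densities proportional to
$$\exp\{-\tfrac12 z_C^\top\Omega_Cz_C+z_C^\top(\Gamma_Cz_{pa(C)}+\beta_C)\}.$$
Here $\Omega_C$ is positive definite with zeros at missing lines, and $\Gamma_C$ has zeros at missing arrows [10, 13]. The parameters $\theta=(\Omega,\Gamma,\beta)$ range over an open convex set $\Theta(G)$. The set $\mathcal S(G)$ is closed in the positive definite cone, and it is a connected manifold of dimension $n+e(G)$, where $e(G)$ is the number of edges.

For a density $q$, the statement $S\perp T\mid C$ means that the marginal densities satisfy
$$q_{S\cup T\cup C}\,q_C-q_{S\cup C}\,q_{T\cup C}=0\quad\text{almost everywhere.}\tag{1}$$
This property is preserved under limits in total variation, because the four marginals converge almost everywhere along a subsequence.

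### 2.3. *Essential graphs*

The *essential graph* $G^*$ of a Bayesian network $G$ keeps the arrows shared by all equivalent Bayesian networks and has lines in place of the other arrows. It is a chain graph without flags, it is equivalent to $G$, and its components are chordal [1, 16]. In a chain graph without flags, every node of $pa(C)$ sends an arrow to every node of $C$ (Proposition 1 of [16]).

Components $C_u,C_l$ of a chain graph without flags can be *legally merged* if $pa(C_l)\cap C_u$ is non-empty and complete and $pa(C_l)\setminus C_u=pa(C_u)$. The merging turns the arrows from $C_u$ to $C_l$ into lines. Theorems 1 and 2 of [16] give the following fact.

**(F4)** If a chain graph without flags is equivalent to a Bayesian network $G$, then repeated legal merging transforms it into $G^*$. It admits no legal merging iff it equals $G^*$.

### 2.4. *Transformations and rich families*

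**Definition 1.** A Borel map $h:\mathbb R^N\to\mathbb R^k$ is a *regular transformation* if

(i) preimages of Lebesgue null sets are null, and

(ii) $h$ is continuously differentiable near some point at which its Jacobian matrix has rank $k$.

The image of a distribution $P$ under $h$ is denoted by $h(P)$.

Diffeomorphisms are regular. So is every Borel map which is $C^1$ of rank $k$ on an open set of full measure.

**Definition 2.** A family $\mathcal P\subseteq\mathcal M(G)$ is *rich* for $G$ if one of the following conditions holds.

(R1) The parameters of the Gaussian members of $\mathcal P$ form a set whose closure in $\Theta(G)$ has positive Lebesgue measure.

(R2) $G$ is a Bayesian network, and the closure of $\mathcal P$ in total variation contains a non-empty relatively open subset of $\mathcal M(G)$.

The whole model is rich. An infinite sequence of parameters drawn independently from any density on $\Theta(G)$ almost surely satisfies (R1). Condition (R2) is nonparametric, and it is met by countably many arbitrarily small perturbations of any one member of $\mathcal M(G)$.

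## 3. Guided matching of variables

This section concerns matrices only. Let $A$ be a real matrix of rank $l$ with columns $a_v\in\mathbb R^l$, $v\in N$. A set $J\subseteq N$ is a *basis* if its columns form a basis of $\mathbb R^l$. For $0\ne u\in\mathbb R^l$, let $\operatorname{supp}_J(u)$ be the set of those $v\in J$ which have a non-zero coefficient in the expansion of $u$ in this basis. The *reach* of $u$ is
$$U(u)=\bigcup_{J\text{ a basis}}\operatorname{supp}_J(u).$$

**Lemma 1.** *Let $u,u'\in\mathbb R^l$ be non-zero.*

(a) *The space $\mathbb R^l$ is the direct sum of the span of the columns in $U(u)$ and the span of the other columns. The vector $u$ lies in the first summand.*

(b) *If $U(u)\cap U(u')\neq\emptyset$, then $\operatorname{supp}_J(u)\cap\operatorname{supp}_J(u')\ne\emptyset$ for some basis $J$.*

**Proof.** A *circuit* of a finite list of vectors is a minimal dependent sublist. Being equal or lying in a common circuit is an equivalence relation on the entries of the list, and the spans of its classes form a direct sum (Chapter 4 of [12]).

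Append $u$ to the columns. For every basis $J$, the set $\operatorname{supp}_J(u)\cup\{u\}$ is a circuit. Every circuit containing $u$ has this form, because its other elements extend to a basis. Hence $U(u)\cup\{u\}$ is an equivalence class, which gives (a).

For (b), append both $u$ and $u'$. By transitivity there is a circuit $I\cup\{u,u'\}$ with $I\subseteq N$. Thus $cu+c'u'$ lies in the span of $I$ for some non-zero $c,c'$, while $u$ does not. Extend $I$ to a basis $J$. Then $u$ has a non-zero coefficient at some element of $J\setminus I$, and $u'$ has a non-zero coefficient at the same element. □

Now let $A$ have $k$ rows and rank $k$, and let $A^l$ consist of its first $l$ rows. For $j\le l$, write $U_l(j)$ for the reach of the unit vector $e_j\in\mathbb R^l$ with respect to $A^l$. The next lemma provides one matching which suits all $l$ simultaneously.

**Lemma 2.** *There is an injection $\pi:[k]\to N$ such that*

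(i) *$\pi([l])$ is a basis for $A^l$ for every $l\le k$,*

(ii) *$\pi(j)\in U_l(j)$ whenever $j\le l\le k$.*

**Proof.** I. *For each $j$, the equation $A^jb=e_j$ has a solution $b\in\mathbb R^N$ supported in $\bigcap_{l\ge j}U_l(j)$.*

Start with any solution of $A^kb=e_j$, and let $l$ run from $k$ down to $j$. At stage $l$ one has $A^lb=e_j$. Replace the entries of $b$ outside $U_l(j)$ by zeros. By Lemma 1(a) the equation remains valid. If $l>j$, omitting its last row gives $A^{l-1}b=e_j$. The support never grows, so the final vector is as required.

II. *The values $\pi(1),\dots,\pi(k)$ can be chosen in turn.*

Suppose that $\pi([j-1])$ is a basis for $A^{j-1}$. The corresponding columns of $A^j$ span a hyperplane in $\mathbb R^j$. It does not contain $e_j$, because these columns remain independent when the last coordinate is deleted. For $j=1$ the hyperplane is $\{0\}$.

Take $b$ from Step I. Since $A^jb=e_j$, some column in the support of $b$ lies outside the hyperplane. Let $\pi(j)$ be its index. Then (i) holds for $l=j$, and (ii) holds for this $j$. □

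## 4. Transfer of independence statements

**Lemma 3.** *Let $G$ be a chain graph over $N$, let $A$ have $l$ rows and rank $l$, and let non-zero vectors $u,u'\in\mathbb R^l$ satisfy*
$$u^\top(A\Sigma A^\top)^{-1}u'=0\quad\text{for every }\Sigma\in\mathcal S(G).\tag{2}$$
*Then $U=U(u)$ and $U'=U(u')$ are disjoint. Moreover, $v\perp v'\mid J\setminus\{v,v'\}\ [G]$ for every basis $J$ and all $v\in J\cap U$, $v'\in J\cap U'$.*

**Proof.** I. *For every basis $J$, the sets $\operatorname{supp}_J(u)$ and $\operatorname{supp}_J(u')$ are disjoint. If $w$ is in the first and $w'$ in the second, then $w\perp w'\mid J\setminus\{w,w'\}\ [G]$.*

Let $\Sigma$ be faithful, as in (F2). For every positive diagonal matrix $D=\operatorname{diag}(d_w)$ one has $D\Sigma D\in\mathcal S(G)$. Substitute this matrix in (2), and let $d_w\to0$ for $w\notin J$. Let $A_J$ consist of the columns in $J$, and put $b=A_J^{-1}u$, $b'=A_J^{-1}u'$ and $Q=(\Sigma_J)^{-1}$. In the limit,
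$$\sum_{w,w'\in J}b_w\,b'_{w'}\,Q_{ww'}\,d_w^{-1}d_{w'}^{-1}=0 .$$
This is a polynomial identity in the numbers $d_w^{-1}$. Since $Q_{ww}>0$, the square terms give $b_wb'_w=0$. If $b_w\ne0\ne b'_{w'}$, the coefficient of $d_w^{-1}d_{w'}^{-1}$ is therefore $b_wb'_{w'}Q_{ww'}$. Hence $Q_{ww'}=0$, and faithfulness gives the separation.

II. *The sets $U,U'$ are disjoint. For every basis $J$ and all $w\in U$, $w'\in U'$, there is a basis $J'$ which agrees with $J$ outside $U\cup U'$ and has $w\in\operatorname{supp}_{J'}(u)$ and $w'\in\operatorname{supp}_{J'}(u')$.*

Disjointness follows from Step I and Lemma 1(b). By Lemma 1(a), $\mathbb R^l$ is then the direct sum of the spans of $U$, of $U'$ and of the remaining columns. Choose bases $J_1,J_2$ with $w\in\operatorname{supp}_{J_1}(u)$ and $w'\in\operatorname{supp}_{J_2}(u')$. The set
$$J'=(J_1\cap U)\cup(J_2\cap U')\cup(J\setminus(U\cup U'))$$
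is a basis. The expansion of $u$ in $J'$ is the same as in $J_1$, and that of $u'$ is the same as in $J_2$.

III. *The asserted separation holds.*

Suppose that a route $\rho$ from $v$ to $v'$ is active with respect to $C=J\setminus\{v,v'\}$. Put $C_0=J\setminus(U\cup U')$. Call a position on $\rho$ *marked* if its node is in $U\cup U'$ and its section does not meet $C_0$. Both ends of $\rho$ are marked, since end sections are not collider sections. Hence there are two marked positions, with nodes $w\in U$ and $w'\in U'$, which have no marked position between them. Let $\rho'$ be the part of $\rho$ which joins them.

Take $J'$ from Step II and put $C'=J'\setminus\{w,w'\}$. Both $C$ and $C'$ contain $C_0$ and are contained in $C_0\cup U\cup U'$. Consider a section $\sigma'$ of $\rho'$ and the section $\sigma$ of $\rho$ which contains it.

- Suppose that $\sigma$ meets $C_0$. Then $\sigma$ is a collider section of $\rho$ and has no marked position. It therefore lies in $\rho'$ together with its two delimiting arrows. Thus $\sigma'=\sigma$ is a collider section of $\rho'$ which meets $C'$.
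- Suppose that $\sigma$ does not meet $C_0$. Then a position of $\sigma'$ with a node in $U\cup U'$ must be an end of $\rho'$, so $\sigma'$ does not meet $C'$. If $\sigma'$ were a collider section of $\rho'$, it would contain no end of $\rho'$. It would then be a collider section of $\rho$ disjoint from $C_0\cup U\cup U'$, and hence from $C$, which is impossible.

So $\rho'$ is active with respect to $C'$. This contradicts Step I for the basis $J'$. □

The next two lemmas reduce a regular transformation to its Jacobian matrix.

**Lemma 4.** *Let $\mathcal P$ be rich for $G$ and let $h$ be regular. A conditional independence statement which holds in $h(P)$ for all $P\in\mathcal P$ holds in $h(P)$ for all $P\in\mathcal N(G)$.*

**Proof.** Assume (R1), and let $P_0$ be the standard Gaussian distribution. With respect to $P_0$, a regular Gaussian distribution $P$ has a density $c(\eta)\exp(\eta\cdot\tau(z))$. Here $\tau$ lists the monomials of degrees one and two, $\eta$ ranges over an open convex set, and $c$ is analytic. For $D\subseteq[k]$, the marginal density of $h(P)$ at $x_D$ is that of $h(P_0)$ multiplied by
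$$c(\eta)\int\exp(\eta\cdot\tau(z))\,P_0(dz\mid h_D=x_D).$$
For almost every $x_D$, the integral is finite on a countable dense set of $\eta$. By convexity it is then finite for all $\eta$, and as a Laplace transform it is analytic.

Hence, for almost every $x$, the left-hand side of (1) is an analytic function of $\theta\in\Theta(G)$. For almost every $x$ it also vanishes on a countable dense subset of the parameters in (R1). By continuity it vanishes on a set of positive measure, and therefore on all of $\Theta(G)$.

Assume (R2). Take $P'$ in the open subset and any $P\in\mathcal N(G)$. Let $p'_v$ and $p_v$ be their conditional densities of a node given its parents. The density $\prod_v((1-t)p'_v+tp_v)$ defines $P_t\in\mathcal M(G)$ for $0\le t\le1$. For small $t$, the distribution $P_t$ is in the closure of $\mathcal P$, so $h(P_t)$ satisfies (1). The marginal densities of $h(P_t)$ are polynomials in $t$. Thus, for almost every $x$, the left-hand side of (1) is a polynomial with infinitely many roots, and it vanishes at $t=1$. □

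**Lemma 5.** *Let $h$ be regular, and let $h(P)$ be Markov with respect to a chain graph $H$ for all $P\in\mathcal N(G)$. Suppose that $h$ is $C^1$ near $z_0$ and that its Jacobian matrix $A$ at $z_0$ has rank $k$. Then $A\Sigma A^\top\in\mathcal S(H)$ for all $\Sigma\in\mathcal S(G)$.*

**Proof.** Let $W$ be a centred Gaussian vector with covariance matrix $\Sigma$, and put
$$h_\varepsilon(w)=\varepsilon^{-1}\bigl(h(z_0+\varepsilon w)-h(z_0)\bigr).$$
The law of $z_0+\varepsilon W$ is in $\mathcal N(G)$, so the law of $h_\varepsilon(W)$ is Markov with respect to $H$. It suffices to show that this law tends to that of $AW$ in total variation.

Append rows $B$ to $A$ to obtain an invertible matrix $\hat A$. On each ball, the maps $w\mapsto(h_\varepsilon(w),Bw)$ converge to $w\mapsto\hat Aw$ in $C^1$. For small $\varepsilon$ they are therefore diffeomorphisms of the ball onto their images. Restrict the law of $W$ to the ball. By the change of variables formula, the densities of its images converge to the density of $\hat AW$ at every point of the $\hat A$-image of the open ball. The ball can have probability arbitrarily close to one, so Scheffé's argument gives convergence in total variation. Finally, discard the appended coordinates. □

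**Theorem 1.** *Let $G$ be a chain graph over $N$, let $\mathcal P$ be rich for $G$, and let $h:\mathbb R^N\to\mathbb R^k$ be a regular transformation. Suppose that $H$ is a chain graph over $[k]$ and that $h(P)$ is Markov with respect to $H$ for every $P\in\mathcal P$. Then there is an injection $\pi:[k]\to N$ such that*
$$S\perp T\mid C\ [H]\quad\Longrightarrow\quad\pi(S)\perp\pi(T)\mid\pi(C)\ [G].\tag{3}$$
*In particular, $(Z_{\pi(1)},\dots,Z_{\pi(k)})$ is Markov with respect to $H$ whenever $Z$ is Markov with respect to $G$.*

**Proof.** Let $A$ be the Jacobian matrix from Definition 1(ii). By Lemmas 4 and 5,
$$A\Sigma A^\top\in\mathcal S(H)\quad\text{for all }\Sigma\in\mathcal S(G).\tag{4}$$
Number the nodes of $H$ block by block along a chain, and take $\pi$ from Lemma 2.

Each statement in (F1) for $H$ has the form $j\perp j'\mid[l]\setminus\{j,j'\}$. By (4), condition (2) holds for $A^l$ with $u=e_j$ and $u'=e_{j'}$. By Lemma 2, the set $J=\pi([l])$ is a basis for $A^l$, and $\pi(j)\in U_l(j)$, $\pi(j')\in U_l(j')$. Lemma 3 gives
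$$\pi(j)\perp\pi(j')\mid\pi([l]\setminus\{j,j'\})\ [G].$$

Let $Z$ be Gaussian and faithful to $G$. By (F1), the vector $(Z_{\pi(1)},\dots,Z_{\pi(k)})$ is Markov with respect to $H$. Faithfulness now gives (3). □

**Remark 1.** The injection depends only on one Jacobian matrix and on a chain for $H$, and not on $G$. It takes values among the non-zero columns of $A$. Hence the theorem covers hidden variables: if $h$ uses only observed nodes of $G$, then the selected nodes are observed.

Some smoothness is needed. Let $G$ consist of two disjoint edges. Recode one pair of variables as three variables and the other pair as one, using isomorphisms of measure spaces. The result is Markov with respect to a triangle and an isolated node, and no injection satisfies (3).

**Example 1.** The graph $H$ cannot be replaced by an arbitrary list of statements. Let $G$ consist of an isolated node $a$ and two disjoint triangles $\{b,b',b''\}$ and $\{c,c',c''\}$. Keep the pairs $B=(Z_{b'},Z_{b''})$ and $C=(Z_{c'},Z_{c''})$, and replace the other three variables by
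$$X_1=Z_a+Z_b+Z_c,\qquad X_2=Z_a+Z_b,\qquad X_3=Z_a+Z_c .$$
This map is invertible, with $Z_b=X_1-X_3$ and $Z_c=X_1-X_2$. Throughout $\mathcal M(G)$ one has
$$B\perp(C,X_3),\qquad C\perp X_2,\qquad B\perp X_2\mid(X_1,X_3),\qquad C\perp X_3\mid(X_1,X_2).$$
Any three new variables other than $X_1$ include a pair separated by one of these statements. Under any bijection with $N$, one of the triangles of $G$ avoids $X_1$. So no bijection turns all four statements into separations in $G$.

## 5. Characterization of essential graphs

**Definition 3.** A chain graph $H$ over $N$ *fits* a family $\mathcal P$ of distributions on $\mathbb R^N$ if there is a regular transformation $h:\mathbb R^N\to\mathbb R^N$ such that $h(P)$ is Markov with respect to $H$ for all $P\in\mathcal P$.

The class of fitting graphs does not change when a $C^1$ diffeomorphism is applied to $\mathcal P$. It is thus determined by the distributions of any smooth invertible mixture of the variables.

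**Theorem 2.** *Let $\mathcal P$ be rich for a chain graph $G$ over $N$, and let $H$ be a chain graph over $N$.*

(a) *$H$ fits $\mathcal P$ iff, after a relabelling of its nodes, every separation in $H$ is a separation in $G$.*

(b) *If $H$ fits $\mathcal P$, then $e(H)\ge e(G)$. Equality holds iff a relabelling of $H$ is equivalent to $G$.*

(c) *Let $G$ be a Bayesian network. Consider the chain graphs without flags which fit $\mathcal P$ and have the fewest edges. Repeated legal merging transforms each of them into a relabelling of $G^*$. Up to relabelling, $G^*$ is the only one of them which admits no legal merging.*

**Proof.** Necessity in (a) is Theorem 1 with $k=n$. For sufficiency, let $h$ permute the coordinates.

For (b), relabel $H$ as in (a), so that $\mathcal S(G)\subseteq\mathcal S(H)$. Comparing the dimensions in (F3) gives $e(G)\le e(H)$. If equality holds, then $\mathcal S(G)$ is open in $\mathcal S(H)$ by invariance of domain. It is also closed, and $\mathcal S(H)$ is connected, so the two sets coincide. By (F2) the graphs are equivalent. Conversely, equivalent graphs have the same dimension in (F3).

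Since $G^*$ fits $\mathcal P$, part (c) follows from (b) and (F4). □

Part (a) applies to any class of chain graphs closed under relabelling, such as trees or Bayesian networks of bounded in-degree. A rich family can be transformed into a model on $n$ nodes from that class only if it already lies in one. Applying (b) to the whole models, in both directions, extends the classical equivalence theorems [5, 17] to unknown variables.

**Corollary 1.** *Let $G,H$ be chain graphs over $N$. Some $C^1$ diffeomorphism of $\mathbb R^N$ maps $\mathcal M(G)$ onto $\mathcal M(H)$ iff a relabelling of $H$ is equivalent to $G$. For Bayesian networks, this happens iff $G^*$ and $H^*$ are isomorphic.*

It remains to see how far the variables themselves are determined. For a Bayesian network $G$, let $N^*(v)$ consist of $v$ and all nodes $w$ with $v - w$ or $v\to w$ in $G^*$. Let $\mathcal T$ be the group of invertible matrices $A$ with $A_{vw}=0$ unless $N^*(v)\subseteq N^*(w)$. The linear Gaussian case was settled by Draisma and Zwiernik (Theorem 1.4 of [3]).

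**(F5)** The invertible matrices $A$ with $A\,\mathcal S(G)A^\top\subseteq\mathcal S(G)$ form a group. It is generated by its normal subgroup $\mathcal T$ and the permutation matrices of the automorphisms of $G^*$.

**Theorem 3.** *Let $\mathcal P$ be rich for a Bayesian network $G$, and let $h$ be a $C^1$ diffeomorphism of $\mathbb R^N$. The following conditions are equivalent.*

(i) *$h(P)\in\mathcal M(G)$ for every $P\in\mathcal P$.*

(ii) *After the coordinates of $h$ are permuted by an automorphism of $G^*$, each $h_v$ depends only on those $z_w$ for which $N^*(v)\subseteq N^*(w)$.*

(iii) *$h$ maps $\mathcal M(G)$ onto $\mathcal M(G)$.*

**Proof.** Clearly (iii) implies (i).

I. *Condition (i) implies (ii).*

By Lemmas 4 and 5, every Jacobian matrix of $h$ belongs to the group in (F5). That group is a finite disjoint union of closed cosets of $\mathcal T$, each represented by an automorphism of $G^*$. By continuity, all the Jacobian matrices lie in one coset. This is (ii).

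II. *Condition (ii) implies (iii).*

Automorphisms of $G^*$ preserve $\mathcal M(G)$, so assume that the Jacobian matrices of $h$ lie in $\mathcal T$. Those of $h^{-1}$ then lie in $\mathcal T$ as well. Call $F\subseteq N$ *closed* if $v\in F$ and $N^*(v)\subseteq N^*(w)$ imply $w\in F$. For a closed set $F$, the maps $z\mapsto z_F$ and $z\mapsto h_F(z)$ generate the same σ-algebra. Unions and intersections of closed sets are closed.

Let $K$ be a maximal complete subset of a component $C$ of $G^*$. Since $G^*$ has no flags and $K$ is maximal,
$$K\cup pa(C)=\{w\in N:\ K\subseteq N^*(w)\}.$$
This set is therefore closed. List all such sets as $F_1,\dots,F_r$. Take the components in an order consistent with the arrows, and take the sets $K$ within each chordal component in an order with the running intersection property.

Number the nodes by their first appearance in this list, and direct the lines of $G^*$ accordingly. The parents of a node which first appears in $F_i$ are then the earlier nodes of $F_i$. No new immorality arises, so this Bayesian network is equivalent to $G$ [17]. Put $E_i=F_1\cup\dots\cup F_{i-1}$. Grouping the factors of the network shows that a distribution with a density is in $\mathcal M(G)$ iff
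$$Z_{F_i}\perp Z_{E_i}\mid Z_{F_i\cap E_i}\qquad\text{for } i=2,\dots,r.$$
These statements involve only the σ-algebras of closed sets. Hence both $h$ and $h^{-1}$ preserve them. □

**Example 2.** Let $G$ be the immorality $a\to c\leftarrow b$. Its moral graph is complete and imposes no constraint. Suppose that a diffeomorphism makes a rich family Markov with respect to a chain graph with at most two edges. By Theorem 2 that graph is again an immorality. By Theorem 3 its two parent variables are a function of $Z_a$ alone and a function of $Z_b$ alone.

## 6. Finite families of distributions

**Theorem 4.** *Let $G$ be a chain graph over $N$, let $k\le n$, and let $m>kn$. For almost every $(\theta_1,\dots,\theta_m)\in\Theta(G)^m$, the corresponding $m$ Gaussian distributions can replace the rich family in Theorem 1, simultaneously for all linear maps $h$ of rank $k$ and all chain graphs $H$.*

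**Proof.** The proof of Theorem 1 derives (3) from (4) alone. Fix $H$, and let $D=\dim\Theta(G)$. The covariance matrix $\Sigma(\theta)$ is a rational function of $\theta$. So if a matrix $A$ of rank $k$ violates (4), then the semialgebraic set of those $\theta$ with $A\Sigma(\theta)A^\top\in\mathcal S(H)$ has dimension at most $D-1$.

Consider the tuples $(A,\theta_1,\dots,\theta_m)$ in which $A$ has rank $k$ and violates (4), while every $\theta_i$ lies in this set. They form a semialgebraic set of dimension at most $kn+m(D-1)<mD$. Its projection to $\Theta(G)^m$ is null, and there are only finitely many graphs $H$. □

Nonlinear maps behave differently. They can move all the differences between finitely many distributions into a single variable.

**Theorem 5.** *Let $n\ge3$, and let $P_1,\dots,P_m$ have positive $C^\infty$ densities $p_1,\dots,p_m$ on $\mathbb R^n$.*

(a) *There are an open set $V$, obtained from $\mathbb R^n$ by removing finitely many half-lines, and a $C^\infty$ diffeomorphism $h:V\to\mathbb R^n$ such that $h_1,\dots,h_{n-1}$ are independent standard Gaussian variables under every $P_\alpha$.*

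(b) *One can take $V=\mathbb R^n$ if, for each $\alpha$, there is a sequence of points tending to infinity along which $p_\alpha/p_\beta\to\infty$ for all $\beta\neq\alpha$.*

The proof uses a special case of the theorem of Greene and Shiohama [7]: any two positive $C^\infty$ probability densities on $\mathbb R^d$, $d\geq 2$, are related by a $C^\infty$ diffeomorphism.

**Proof.** Put $d=n-1$, $p=(p_1,\dots,p_m)$, $\bar p=p/\sum_\alpha p_\alpha$ and $\mathbf 1=(1,\dots,1)$. The value of $\bar p$ at a point is unaffected by a change of coordinates. Call a finite list of vectors *ample* if it spans $\mathbb R^m$ and $\mathbf 1$ is a combination of it with strictly positive coefficients. This property survives small perturbations and positive rescaling of the vectors.

I. *It suffices to construct a diffeomorphism of $\mathbb R^n$ when there are finitely many sequences tending to infinity along which $\bar p$ converges to the vectors of an ample list.*

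In case (b) this condition holds with the unit vectors.

In case (a), assume that the $p_\alpha$ are linearly independent. This is no restriction, since the conclusion passes to every probability density in their span. Then $\mathbf 1=\int p$ is an interior point of the convex cone generated by the values of $p$. Otherwise some non-zero linear functional would be non-negative on these values and non-positive at $\mathbf 1$, and so it would vanish on $p$ identically.

It follows that the values of $p$ at some finitely many non-zero points $z^1,\dots,z^s$ form an ample list. Remove the half-lines $\{tz^a:t\ge1\}$. The remaining set $V$ is open and star-shaped, and hence $C^\infty$-diffeomorphic to $\mathbb R^n$. Sequences in $V$ which converge to the points $z^a$ become sequences tending to infinity.

II. *After a change of coordinates $z=(y,t)\in\mathbb R^d\times\mathbb R$, the $t$-axis has a locally finite division into compact intervals $I_1,I_2,\dots$ with the following properties.*

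- *On each slab $\mathbb R^d\times I_i$, the function $p$ decays faster than any power of $|y|$.*
- *Put $v_i=\int_{\mathbb R^d\times I_i}p$. There are pairwise disjoint finite sets $J(i)\subseteq\{i+1,i+2,\dots\}$ such that each list $(v_j)_{j\in J(i)}$ is ample.*

First transform the average of the $P_\alpha$ into the standard Gaussian distribution. This gives the decay. Pass to subsequences and rotate the axes so that $|t|\to\infty$ along each sequence from Step I. One can then choose infinitely many finite groups of points such that the values of $\bar p$ on each group are ample, and such that the $t$-coordinates of any two chosen points differ by more than one.

Around a chosen point $(y_0,t_0)$, take a ball of radius less than $1/2$ on which $\bar p$ is nearly constant. Apply a diffeomorphism supported in this ball which shrinks the concentric ball of half the radius into a ball of radius $\eta$. The slab $|t-t_0|\le\eta$ now contains the mass of the smaller ball, while its mass outside the larger ball tends to zero with $\eta$. So the integral of $p$ over this slab can be made as close in direction to $\bar p(y_0,t_0)$ as desired.

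The balls are disjoint and locally finite, so these maps combine into one diffeomorphism, and the decay on slabs is kept. There are now infinitely many disjoint ample groups of slabs. Divide the rest of the axis into compact intervals, enumerate all the intervals, and choose the groups $J(i)$ successively.

For $i\ge0$, let $g_i$ be the probability density on $\mathbb R^d$ proportional to $(1+|x|^2)^{-d-2^{-i}}$. Put $\|f\|_i=\sup_x|f(x)|/g_i(x)$.

III. *Let $i\geq 1$ and $\varepsilon>0$, and let $\lambda=O(g_{i-1})$ be a continuous probability density. There are smooth functions $\gamma:I_i\to\mathbb R^d$ and $\delta:I_i\to(0,1]$, equal to $0$ and $1$ respectively near the ends of $I_i$, such that*
$$q_i(x)=\int_{I_i}\delta(t)^{-d}\,p\Bigl(\frac{x-\gamma(t)}{\delta(t)},\,t\Bigr)\,dt$$
*satisfies $\|q_i-\lambda v_i\|_i<\varepsilon$.*

Since $\lambda=o(g_i)$ at infinity, one may assume that $\lambda$ has compact support. Let $F(t,c,\delta)$ be the function $x\mapsto\delta^{-d}p((x-c)/\delta,t)$. By the decay of $p$, it depends continuously on $(t,c,\delta)$ in the norm $\|\cdot\|_i$. For a constant $\delta_0$, the integral
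$$\int_{I_i}\int F(t,c,\delta_0)\,\lambda(c)\,dc\,dt\tag{5}$$
is the convolution of $\lambda$ with a kernel of total mass $v_i$ and scale $\delta_0$. As $\delta_0\to0$, it tends to $\lambda v_i$ uniformly. It also decays faster than any power of $|x|$, uniformly in $\delta_0\le1$. Hence it tends to $\lambda v_i$ in $\|\cdot\|_i$. Fix a small $\delta_0$.

Divide the support of $\lambda$ into small cells and $I_i$ into short intervals. Subdivide each short interval in proportion to the $\lambda$-masses of the cells, and let $\gamma$ take a value from the corresponding cell on each piece. By uniform continuity, $\int F(t,\gamma(t),\delta_0)\,dt$ approximates (5).

Finally, alter $\gamma$ and the constant function $\delta_0$ on a set of small measure, within a fixed compact range of values, so that they become smooth and take the prescribed values near the ends. Since $F$ is bounded on that range, the integral changes arbitrarily little.

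IV. *The error made on each slab can be cancelled on later slabs.*

Treat $i=1,2,\dots$ in turn. If $i$ belongs to no set $J(i')$, put $\lambda_i=g_0$. Otherwise $\lambda_i$ has already been defined at the stage $i'<i$.

Write $\mathbf 1=\sum_{j\in J(i)}c_jv_j$ with $c_j>0$. Choose $0<\omega_i\le2^{-i}$ with $c_j\omega_i\le1$ for all $j\in J(i)$. Apply Step III to $\lambda_i$, and put $r_i=q_i-\lambda_iv_i$. This error is continuous and has integral zero. Since the vectors $c_jv_j$ span $\mathbb R^m$, a fixed linear right inverse gives
$$r_i=\sum_{j\in J(i)}r_{ij}\,c_jv_j,\qquad\int r_{ij}=0 .$$
If $\varepsilon$ in Step III is small enough, then $|r_{ij}|\le\omega_ig_i$. For $j\in J(i)$ define
$$\lambda_j=(1-c_j\omega_i)\,g_0+c_j(\omega_ig_i-r_{ij}).$$
This is a continuous probability density. It is $O(g_i)$, and hence $O(g_{j-1})$, so the construction can continue. Moreover,
$$r_i+\sum_{j\in J(i)}(\lambda_j-g_0)\,v_j=\omega_i(g_i-g_0)\,\mathbf 1 .$$
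Sum over $i$ and use $\sum_jv_j=\mathbf 1$. All the series converge absolutely in $L^1$, and
$$\sum_iq_i=g\,\mathbf 1,\qquad\text{where}\quad g=\Bigl(1-\sum_i\omega_i\Bigr)g_0+\sum_i\omega_ig_i .$$
The density $g$ is positive and $C^\infty$, because the derivatives of the $g_i$ of any fixed order are bounded uniformly in $i$.

The functions $\gamma,\delta$ on the intervals $I_i$ join into smooth functions on $\mathbb R$. Thus $(y,t)\mapsto(\gamma(t)+\delta(t)y,\ t)$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$. Under every $P_\alpha$, its first $d$ coordinates have the density $g$. It remains to transform $g$ into the standard Gaussian density. □

**Corollary 2.** *Let $G$ be a chain graph with $n\ge3$ nodes and at least $n$ edges, and let $m\geq 1$. Theorem 1 becomes false if the rich family is replaced by any $m$ members of $\mathcal M(G)$ with positive $C^\infty$ densities. For a non-empty open set of Gaussian parameters in $\Theta(G)^m$, it becomes false even for $C^\infty$ diffeomorphisms of $\mathbb R^n$.*

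**Proof.** The map in Theorem 5(a), extended arbitrarily to the removed null set, is regular. It makes every $P_\alpha$ Markov with respect to the network with the arrows $j\to n$ for $j<n$. This network has $n-1$ edges, so (3) fails by the dimension count in the proof of Theorem 2.

Gaussian distributions with concentration matrices $Q_\alpha$ satisfy the condition of Theorem 5(b) if, for each $\alpha$, some vector $u$ has $u^\top Q_\alpha u<u^\top Q_\beta u$ for all $\beta\ne\alpha$. This is an open condition. It holds for $Q_\alpha=\operatorname{diag}(\alpha,1/\alpha,1,\dots,1)$, with $u=(1,\alpha,0,\dots,0)$. □

The results can now be compared with earlier work.

The first related line of work concerns linear symmetries of Gaussian models [2, 3]. It describes the invertible matrices which map one model into itself. The use of diagonal rescaling in Lemma 3 is borrowed from that work, and Theorem 3 is a nonlinear extension of (F5). Theorem 1 deals with inclusions between different models, possibly with different numbers of variables, where there is no group to work with.

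The second is causal representation learning. Zhang et al. [18] recover the moral graph from finitely many distributions, assuming a rank condition on derivatives of the log-densities, a weak form of faithfulness, and a sparsest solution. They match variables through a non-zero diagonal of a Jacobian matrix, and Lemma 2 does the corresponding job for a whole sequence of marginals. Theorem 2 needs more distributions than their result, and it yields the whole essential graph. Theorem 5 explains the difference. If one node of $G$ has all the others as parents, then the network used in Corollary 2 has the same moral graph as $G$, but it has lost every edge among those parents. The results of [9, 11] recover the directed graph itself, using interventions or noise models which are not assumed here.

Finally, single independence statements between functions of finite-valued variables which hold throughout a model are studied in [6]. For merely measurable maps, a statistic with the same law under finitely many non-atomic distributions can be obtained from Lyapunov's convexity theorem (see [4]). The contribution of Theorem 5 is that such statistics can be made coordinates of a diffeomorphism.

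## 7. Conclusions

For real variables and a rich family of distributions, regular transformations produce no chain graph structure beyond what a subset of the original variables already has. The essential graph is therefore an invariant of a Bayesian network model under smooth changes of coordinates. It is obtained by minimizing the number of edges over all fitting chain graphs without flags and then merging components legally. The same graph determines exactly which diffeomorphisms preserve the model.

These are statements about distributions, and they give no estimation procedure for finite samples. Two further questions remain open. One is which nonlinear classes of transformations admit a finite bound like that of Theorem 4. The other is whether $H$ in Theorem 1 may be a graph with bi-directed edges. Example 1 shows that some restriction on the independence structure of the new variables is necessary.
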